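# The Price of Fast Group-Energy Queries for Path-Independent Stream Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Group-Count Sketch (GCS), the core of the wavelet tracking method of Cormode and Garofalakis, estimates the energy of any group in a fixed partition of a streaming vector $w$ to within $\varepsilon\|w\|_2^2$, using $O(1/\varepsilon^3)$ words. We ask how far this space can be reduced when updates and queries must both be fast.

For each $t$ from $1$ to $\lceil\log\log(1/\varepsilon)\rceil$, we give a sketch with
$$O\big(\varepsilon^{-2-1/(2^t-1)}\big)$$
words, $O(t)$ worst-case update and query time, and constant failure probability. We then prove that the exponents $3,\ 7/3,\ 15/7,\dots$ are optimal for *path-independent* synopses, whose memory is a function of the current vector. The lower bound assumes that each coordinate affects at most $t$ cells other than plain counters, that the failure probability is at most $1/(20(t+1))$, and that there are at least $1/\varepsilon$ groups of size at least $1/\varepsilon^2$. It is tight up to factors polynomial in $t$, $\log(1/\varepsilon)$, the word size, and the number of cells that a query reads.

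## 1 Introduction

A monitor for a high-speed stream is judged on three costs: its space, its time per update, and its time per query. Cormode and Garofalakis [1], in work also published with Sacharidis [2], brought all three to bear on the tracking of wavelet summaries. Their algorithms rest on one primitive. The coordinates of a vector are divided into groups, and a query asks for the *energy* (sum of squares) of one group. For wavelets, the groups are ranges of coefficients. In a relational stream, the same query returns a self-join size under a GROUP BY clause.

Their GCS hashes the groups into $O(1/\varepsilon)$ buckets and keeps $O(1/\varepsilon^2)$ counters in each. The resulting cubic space recurs in later nested sketches, such as Hydra [3], when they are tuned to this guarantee. The evident lower bound, inherited from estimating a single norm, is only quadratic [4]. At $\varepsilon=0.1\%$, the two differ by a factor of a thousand.

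We show that the extra factor can be removed, and that in a broad class of synopses its removal has a precise cost in time. Call a memory cell an *aggregate* if, like a cached sum of squares, it cannot be updated from its own contents alone. Our contributions are as follows.

- **A nested sketch (Theorem 3).** Changing $t$ counters and $t$ aggregates per update gives space $O(\varepsilon^{-2-1/(2^t-1)})$ and query time $O(t)$. Already $t=2$ improves the GCS to space $O(\varepsilon^{-7/3})$ with constant-time operations. Taking $t=\lceil\log\log(1/\varepsilon)\rceil$ gives space $O(1/\varepsilon^2)$.
- **A matching lower bound (Theorem 5).** Suppose that a path-independent synopsis has $W$-bit cells, reads $q$ cells per query, and lets each coordinate affect at most $t$ aggregates. Given enough large groups, and failure probability at most $1/(20(t+1))$, it needs $\varepsilon^{-2-1/(2^t-1)}/(tqW\log(1/\varepsilon))^{O(1)}$ cells. In this sense the cubic space of the GCS is optimal for $t=1$.
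- **A separation (Theorem 4 and Corollary 6).** If queries may be slow, $O(1/\varepsilon^2)$ words and constant update time suffice. If query time and word size are polylogarithmic in $1/\varepsilon$, a path-independent synopsis of near-quadratic size needs $\Omega(\log\log(1/\varepsilon))$ aggregates per coordinate, even at failure probability $1/3$.

Related work on groups has concentrated on space. Andoni, Do Ba and Indyk [5] find the rows of a matrix that are heavy in $\ell_1$. Braverman, Krauthgamer and Yang [6] estimate norms of arbitrary subsets with additive error. We do not regard small space alone as the novelty here.

On the side of time, Larsen, Nelson and Nguyen [7] proved lower bounds for non-adaptive updates. Their randomized bounds grow with the inverse failure probability and become trivial when it is constant. Ours hold at constant failure probability, but require path independence and fast queries. Algorithms that buffer updates, such as that of Alman and Yu [8], lie outside both models. We know of no earlier space–time lower bound specific to group energies.

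## 2 Preliminaries

### 2.1 Stream Processing Model and Group Energies

An update $(i,u)$ adds the integer $u$ to entry $i$ of a vector $w\in\mathbb Z^N$, initially zero. A fixed map $\mathrm{id}$ assigns each coordinate to a group, and
$$E_g=\sum_{i:\,\mathrm{id}(i)=g}w[i]^2 .$$
A synopsis is *$(\varepsilon,\delta)$-accurate* if, for every $w$ with $\|w\|_\infty\le M$ and every $g$, its estimate is within $\varepsilon\|w\|_2^2$ of $E_g$ with probability at least $1-\delta$. Our lower bound needs only $M=1$.

Throughout, $\varepsilon\le1/4$ and logarithms are to base two. In the upper bounds, words have $O(\log(NM/\varepsilon))$ bits. Word arithmetic, $\mathrm{id}$, and four-wise independent hashing take constant time.

**Theorem 1 ([1, Theorem 2]).** *The GCS is $(\varepsilon,\delta)$-accurate with $O(\varepsilon^{-3}\log\frac1\delta)$ counters, update time $O(\log\frac1\delta)$, and query time $O(\varepsilon^{-2}\log\frac1\delta)$.*

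### 2.2 Inequalities for Random Signs

Let $\mu$ be the uniform measure on $\{\pm1\}^n$. Two strings are *$\rho$-correlated* if their coordinate pairs are independent and each pair consists of uniform signs whose product has mean $\rho$. We use two-function hypercontractivity for indicator functions.

**Theorem 2 ([9, §10.1]).** *Let $p,p'\ge0$ and $0\le\rho\le\sqrt{pp'}\le1$. For $\rho$-correlated $u,v$ and any $X,Y\subseteq\{\pm1\}^n$,*
$$\Pr[u\in X,\ v\in Y]\le\mu(X)^{1/(1+p)}\mu(Y)^{1/(1+p')}.$$

We also use Khintchine's inequality with Szarek's constant [10]: a sum $Z$ of $n$ independent uniform signs has $\mathbb E|Z|\ge\sqrt{n/2}$.

## 3 Problem Formulation and Overview of Approach

A synopsis has a random seed and $S$ cells of $W$ bits. The lower bound does not charge for the seed. A query reads at most $q\ge1$ cells, chosen adaptively.

The synopsis is **path-independent** [11, 12] if, for each seed, its memory is a function $\sigma(w)$ of the current vector, for all $w\in\mathbb Z^N$. An update sees only the seed and the memory, so
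$$\sigma(x)=\sigma(y)\quad\Longrightarrow\quad\sigma(x+z)=\sigma(y+z)\ \text{ for all }z.\tag{1}$$
This includes every integer linear sketch with modular counters, together with any statistics computed from those counters.

Fix the seed and write $\sigma_j(w)$ for cell $j$.

- Cell $j$ **depends on** coordinate $i$ if $\sigma_j(x+e_i)\ne\sigma_j(x)$ for some $x$.
- A cell is a **counter** if its new contents are always determined by its old contents and the update. Otherwise it is an **aggregate**.
- The synopsis has **load $t$** if, for every seed, at most $t$ aggregates depend on any one coordinate.

In particular, a synopsis has load $t$ if each update writes at most $t$ cells, chosen from the index and the seed. The model allows more: an update may read all of memory and change any number of counters. One repetition of the GCS, with the sum of squares of each bucket cached, has $t=q=1$.

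**Subtracting the neighbors.** The GCS needs many buckets to isolate a group, and large buckets to measure it accurately. We separate these needs. We first measure a coarse bucket containing the group, and then subtract the other parts of that bucket as it is refined. Those parts have small expected energy, so few counters are enough to measure them. The telescoping is in the spirit of multilevel Monte Carlo [13]. The repeated squaring of the number of buckets resembles the schedule used in adaptive sparse recovery [14].

**One aggregate for each scale.** For the lower bound, we give each cell a *rank*: the amount of information about $w$ needed to predict its future values. Consider an input with $B$ groups of comparable energy. Cells of high rank are too few to describe $B$ groups, and cells of low rank cannot measure a group accurately. Almost every coordinate must therefore affect a cell whose rank lies in a window determined by $B$. If space is small, $t+1$ of these windows are disjoint.

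The argument uses the Gap-Hamming instances familiar from norm estimation [15] and the standard simulation of cell probes by asymmetric communication [16].

## 4 The Nested GCS Synopsis and Algorithms

### 4.1 The Synopsis

Fix $1\le t\le\lceil\log\log(1/\varepsilon)\rceil$, and put $r=\varepsilon^{-1/(2^t-1)}$ and $b_0=1$. Level $j=1,\dots,t$ has $b_j$ buckets of $c_j$ counters. These are the least numbers in $\{1,2,4,\dots\}$ with
$$b_j\ge 8^j\,r^{2^j-1},\qquad c_j\ge\frac{8\cdot4^j}{(\varepsilon b_{j-1})^2}.$$

We draw the following functions independently:

- a pairwise independent hash $h$ from groups to strings of $\log b_t$ bits;
- pairwise independent hashes $f_j:[N]\to[c_j]$;
- four-wise independent signs $\xi:[N]\to\{\pm1\}$.

The level-$j$ bucket $\beta_j(g)$ of group $g$ is given by the first $\log b_j$ bits of $h(g)$. Each bucket is thus split into *children* at the next level.

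As in the hashed form of the AMS sketch [17, 18], counter $s[j][\beta][l]$ holds the sum of $\xi(i)w[i]$ over all $i$ with $\beta_j(\mathrm{id}(i))=\beta$ and $f_j(i)=l$. Put $Y_j(\beta)=\sum_l s[j][\beta][l]^2$. Each bucket also stores one aggregate,
$$A_j(\beta)=Y_j(\beta)-\sum_{\beta'\text{ child of }\beta}Y_{j+1}(\beta'),$$
where the sum is empty for $j=t$.

**UPDATE$(i,u)$:** Let $g=\mathrm{id}(i)$. For each $j$, add $u\,\xi(i)$ to $s[j][\beta_j(g)][f_j(i)]$, and let $\Delta_j$ be the change in the square of this counter. Then add $\Delta_j-\Delta_{j+1}$ to $A_j(\beta_j(g))$ for each $j$, taking $\Delta_{t+1}=0$.

**ESTIMATE$(g)$:** Return $\sum_{j=1}^t A_j(\beta_j(g))$.

All arithmetic is modulo $2^W$, so the synopsis is path-independent. The estimate has magnitude at most $t\|w\|_1^2$ and can be recovered from its residue.

**Theorem 3.** *The nested GCS uses $O(\varepsilon^{-2-1/(2^t-1)})$ words, has load $t$, and reads $t$ cells per query. Updates and queries take $O(t)$ worst-case time, and*
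$$\mathbb E\,\big|\mathrm{ESTIMATE}(g)-E_g\big|\le\varepsilon\|w\|_2^2 .$$
*For $t=\lceil\log\log(1/\varepsilon)\rceil$ the space is $O(1/\varepsilon^2)$.*

*Proof.* The time bounds are immediate. The load is $t$ because $A_j(\beta)$ depends only on coordinates hashed to $\beta$.

For the error, scale so that $\|w\|_2=1$. Condition on $h$, and consider any set of level-$j$ buckets, of total energy $D$. The sum of their $Y_j$ values, minus $D$, equals
$$\sum_{i\ne i'}\xi(i)\xi(i')\,w[i]\,w[i']\;\mathbf 1[i,i'\text{ share a level-}j\text{ counter}],$$
where $i,i'$ range over the coordinates in these buckets. Its second moment is at most $2D^2/c_j$. Its expected magnitude is therefore at most $D\sqrt{2/c_j}$.

Write $\beta_j=\beta_j(g)$. For $j\ge2$, let $\mathcal N_j$ be the set of children of $\beta_{j-1}$ other than $\beta_j$. Then
$$\mathrm{ESTIMATE}(g)=Y_1(\beta_1)-\sum_{j=2}^t\ \sum_{\beta\in\mathcal N_j}Y_j(\beta).$$
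If each $Y$ is replaced by the true energy of its bucket, the right side becomes the energy of $\beta_t$. This is at least $E_g$, and the expected excess is at most $1/b_t\le\varepsilon/8$.

The bucket $\beta_1$ has energy at most $1=1/b_0$. The buckets in $\mathcal N_j$ do not contain $g$, and any other group enters them with probability at most $1/b_{j-1}$. Their expected total energy is thus at most $1/b_{j-1}$. Hence the expected error is at most
$$\frac\varepsilon8+\sum_{j=1}^t\frac{\sqrt{2/c_j}}{b_{j-1}}\le\frac\varepsilon8+\sum_{j=1}^t\frac{\varepsilon}{2^{j+1}}\le\varepsilon .$$

For the space, the definitions give
$$\frac{b_j}{b_{j-1}^2}\le128\cdot8^{-j}r,\qquad c_j\le1+\frac{16\cdot4^j}{(\varepsilon b_{j-1})^2}.$$
Therefore $b_jc_j\le b_j+2^{11-j}r/\varepsilon^2$. Also $\sum_jb_j\le2b_t\le4\cdot8^t/\varepsilon=O(\varepsilon^{-1}\log^3(1/\varepsilon))$. The total is $O(r/\varepsilon^2)$. For the largest $t$, we have $2^t-1\ge\frac12\log(1/\varepsilon)$, so $r\le4$. ∎

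By Markov's inequality, running the sketch with parameter $\varepsilon\delta$ makes it $(\varepsilon,\delta)$-accurate. This multiplies the space by at most $\delta^{-3}$ and leaves the load unchanged. Alternatively, a median of independent copies multiplies all costs by $O(\log(1/\delta))$.

### 4.2 Trading Aggregates for Query Time

Any lower bound on the load must involve the query time, as the next result shows. Its additive hashing is similar to that of Pagh's compressed matrix product [19].

**Theorem 4.** *There is a linear sketch with $O(1/\varepsilon^2)$ counters and no aggregates that changes two counters per update, answers queries in $O(1/\varepsilon^2)$ time, and has expected error at most $\varepsilon\|w\|_2^2$.*

*Proof.* Let $c$ be the least power of two with $c\ge8/\varepsilon^2$. Take pairwise independent hashes $f$ on coordinates and $h$ on groups, both into $\{0,1\}^{\log c}$, and four-wise independent signs $\xi$. Choose the three independently.

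Update $(i,u)$ adds $u\,\xi(i)$ to $y[f(i)]$ and to $y'[f(i)\oplus h(\mathrm{id}(i))]$. The estimate is
$$\sum_l y[l]\,y'[l\oplus h(g)]=\sum_{i,i'}\xi(i)\xi(i')\,w[i]\,w[i']\,I_{ii'},$$
where $I_{ii'}$ indicates that $f(i)\oplus f(i')=h(g)\oplus h(\mathrm{id}(i'))$.

Let $\|w\|_2=1$. The diagonal terms sum to $E_g$ plus a nonnegative excess of mean at most $1/c$. For $i\ne i'$ we have $\mathbb E I_{ii'}=1/c$. The remaining terms therefore have second moment
$$\sum_{i<i'}w[i]^2w[i']^2\;\mathbb E(I_{ii'}+I_{i'i})^2\le 2/c .$$
The expected error is at most $1/c+\sqrt{2/c}\le\varepsilon$. ∎

## 5 The Lower Bound

In this section the partition has at least $1/\varepsilon$ groups with at least $1/\varepsilon^2$ elements each. Fix $\lceil1/\varepsilon\rceil$ such groups and $\lceil1/\varepsilon^2\rceil$ coordinates in each. Call the set of these coordinates $\Omega$. All inputs will be supported on $\Omega$.

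### 5.1 The Rank of a Cell

Fix the seed of a path-independent synopsis, and let
$$\Lambda_j=\{z\in\mathbb Z^N:\ \sigma_j(x+z)=\sigma_j(x)\text{ for all }x\},\qquad\Lambda=\bigcap_j\Lambda_j .$$
These are subgroups of $\mathbb Z^N$. By (1), $\sigma(x)=\sigma(y)$ if and only if $x-y\in\Lambda$, as in [11, 12]. So $\Lambda$ has finite index $P\le2^{SW}$.

The **rank** of cell $j$ is $\kappa_j=\log[\mathbb Z^N:\Lambda_j]$. The coset $x+\Lambda_j$ can be named with $\lceil\kappa_j\rceil$ bits, and it determines $\sigma_j(x+y)$ for every $y$.

**Lemma 1.** *Every counter has rank at most $W$. In a synopsis of load $t$, the ranks of the aggregates sum to at most $tSW$.*

*Proof.* For a counter, $\sigma_j(x)=\sigma_j(y)$ implies $\sigma_j(x+z)=\sigma_j(y+z)$ for all $z$. Thus $x-y\in\Lambda_j$, and there are at most $2^W$ cosets.

The second claim is a Shearer-type inequality. Let $X$ be uniform on $\{0,\dots,P-1\}^N$, and let $T_j$ be the set of coordinates on which cell $j$ depends. Since $P\mathbb Z^N\subseteq\Lambda\subseteq\Lambda_j$, the coset $X+\Lambda_j$ is uniform and is determined by $\sigma(X)$. It is also determined by $X_{T_j}$, because $e_i\in\Lambda_j$ for $i\notin T_j$. Hence
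$$\kappa_j\le I\big(\sigma(X);X_{T_j}\big)\le\sum_{i\in T_j}I\big(\sigma(X);X_i\mid X_{<i}\big).$$
The last step uses the chain rule and the independence of the coordinates. Each $i$ belongs to $T_j$ for at most $t$ aggregates. Summing over the aggregates gives at most $t\,I(\sigma(X);X)\le tSW$. ∎

### 5.2 Communication with Advice

Cells of high rank will act as advice that depends on both players' inputs. The next lemma bounds its value. For related bounds on estimating correlations without advice, see [20].

**Lemma 2.** *Alice and Bob hold independent uniform strings $u,v\in\{\pm1\}^n$. Both receive $m$ bits of advice, an arbitrary function of $(u,v)$. They then run a deterministic protocol in which Alice sends at most $a\ge1$ bits and Bob at most $b\ge1$ bits. If $s\in\{\pm1\}^n$ is determined by the advice and the transcript, then*
$$\mathbb E\sum_is_iu_iv_i\le2\sqrt{mn}+2\sqrt{ab}.$$

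*Proof.* Write $F=\sum_is_iu_iv_i$. Fix $\lambda>0$, and put
$$\rho=\tanh\lambda,\qquad p=\rho\sqrt{b/a},\qquad p'=\rho\sqrt{a/b},\qquad\theta=\frac1{1+p},\qquad\theta'=\frac1{1+p'}.$$

Fix an advice string, and run its protocol on all inputs, including those for which the advice is wrong. Each leaf is a rectangle $X\times Y$ with a fixed label $s$. We have $e^{\lambda s_iu_iv_i}=\cosh\lambda\,(1+\rho s_iu_iv_i)$. Under the density $\prod_i(1+\rho s_iu_iv_i)$, the strings $u$ and $(s_iv_i)_i$ are $\rho$-correlated. Flipping signs preserves $\mu(Y)$, so Theorem 2 gives
$$\mathbb E\big[\mathbf 1_{X\times Y}\,e^{\lambda F}\big]\le(\cosh\lambda)^n\,\mu(X)^\theta\mu(Y)^{\theta'}.$$

A bit sent by Alice splits a set $X$ into $X_0$ and $X_1$. By concavity, $\mu(X_0)^\theta+\mu(X_1)^\theta\le2^{1-\theta}\mu(X)^\theta$. The same holds for Bob with $\theta'$. Induction on the protocol tree yields
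$$\sum_{\text{leaves}}\mu(X)^\theta\mu(Y)^{\theta'}\le2^{(1-\theta)a+(1-\theta')b}\le2^{pa+p'b}=2^{2\rho\sqrt{ab}}.$$

The integrand is nonnegative, so we may bound the true execution by summing over all $2^m$ advice strings. Using $\cosh\lambda\le e^{\lambda^2/2}$ and $\rho\le\lambda$, we obtain
$$\mathbb E\,e^{\lambda F}\le2^m\,e^{\lambda^2n/2}\,2^{2\lambda\sqrt{ab}}.$$
Jensen's inequality gives $\mathbb EF\le(m\ln2)/\lambda+\lambda n/2+2\ln2\,\sqrt{ab}$. Taking the infimum over $\lambda$ proves the claim. ∎

### 5.3 Every Scale Needs an Aggregate

Consider an $(\varepsilon,\delta)$-accurate path-independent synopsis of load $t$. For a parameter $0<\gamma<1$, set
$$K=\max\left\{\frac{4q\,(q\lceil\log S\rceil+1)}{\gamma^4},\ \frac{(t+1)W^2}{\gamma^2}\right\}.$$
For an integer $B\ge1$, set
$$\mathrm{lo}(B)=\frac1{K\varepsilon^2B^2},\qquad\mathrm{hi}(B)=\frac{KS}{B}.$$
The *window* at scale $B$ is the possibly empty interval $(\mathrm{lo}(B),\mathrm{hi}(B)]$. A coordinate is **covered** at scale $B$ if some cell with rank in this window depends on it. Let $\pi(B)$ be the probability, over the seed and a uniform $i\in\Omega$, that $i$ is not covered.

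**Lemma 3.** *If $B\le1/(\varepsilon\sqrt{KW})$, then $\mathrm{lo}(B)\ge W$ and $\pi(B)\le10\delta+16\gamma$.*

*Proof.* The first claim is a rearrangement of the hypothesis. Also $\varepsilon B\le1/\sqrt K\le\gamma$. Hence $k=\lfloor(\gamma/(\varepsilon B))^2\rfloor$ satisfies
$$k\ge1,\qquad k\ge\frac{\gamma^2}{2\varepsilon^2B^2},\qquad\varepsilon B\sqrt k\le\gamma.\tag{2}$$

*The input.* Choose $B$ of the fixed groups uniformly at random. In each, choose a uniform set of $k$ coordinates of $\Omega$. On the chosen coordinates set $w[i]=(u_i+v_i)/2$, where all $u_i,v_i$ are independent uniform signs. Set $w[i]=0$ elsewhere. This input is independent of the seed, has entries in $\{0,\pm1\}$, and satisfies $\|w\|_2^2\le Bk$.

Condition on the seed, the chosen coordinates, and the signs on the covered coordinates. For a chosen group $g$, let $U_g$ be its set of uncovered chosen coordinates, and put
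$$k_g=|U_g|,\qquad Z_g=\sum_{i\in U_g}u_iv_i.$$
Since $w[i]^2=(1+u_iv_i)/2$, we have $E_g=C_g+(k_g+Z_g)/2$, where $C_g$ is fixed by the conditioning.

Give Alice the signs $u_i$, and Bob the signs $v_i$, on $U=\bigcup_gU_g$. Write $w=x+y+z$, where $z$ is the known covered part, and $x,y$ are supported on $U$ with $x[i]=(u_i+1)/2$ and $y[i]=(v_i-1)/2$.

*The protocol.* Bob simulates the queries for all $B$ chosen groups. He obtains the contents of a cell $j$ in one of three ways.

1. If $\kappa_j\le\mathrm{lo}(B)$, Alice sends the coset $x+\Lambda_j$, and Bob computes $\sigma_j(x+y+z)$. This costs at most $2\,\mathrm{lo}(B)$ bits.
2. If $\kappa_j$ lies in the window, the cell depends on no coordinate of $U$. Its contents are $\sigma_j(z)$, which Bob knows.
3. Every remaining cell is included in the advice. These cells have rank above both $W$ and $\mathrm{hi}(B)$. By Lemma 1, they are aggregates and number at most $tSW/\mathrm{hi}(B)$. The advice therefore has $m\le tW^2B/K\le\gamma^2B$ bits.

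For each group, Bob announces $q$ addresses, padding if necessary. From the resulting estimate $\widehat E_g$ he forms $\widehat Z_g=2(\widehat E_g-C_g)-k_g$ and announces its sign $s_g\in\{\pm1\}$. We view each query as a decision tree of depth $q$, extended arbitrarily to inconsistent memory contents. The protocol is then defined for every advice string.

We may take $a=2Bq\,\mathrm{lo}(B)$ and $b=B(q\lceil\log S\rceil+1)$. By the choice of $K$ and (2),
$$ab\le B^2\cdot\frac{\gamma^4}{2\varepsilon^2B^2}\le\gamma^2B^2k.$$
Apply Lemma 2 with $n=|U|\le Bk$, giving each coordinate in $U_g$ the sign $s_g$. It yields $\mathbb E\sum_gs_gZ_g\le4\gamma B\sqrt k$.

Now remove the conditioning, and let $g$ be uniform among the chosen groups. Then
$$\mathbb E[s_gZ_g]\le4\gamma\sqrt k.\tag{3}$$

*Accuracy forces correlation.* Let $\mathcal F$ be the event that the query for $g$ fails. As $(w,g)$ is independent of the seed, $\Pr[\mathcal F]\le\delta$. Outside $\mathcal F$ we have $|\widehat Z_g-Z_g|\le2\varepsilon Bk\le2\gamma\sqrt k$, so the sign can be wrong only if $|Z_g|\le2\gamma\sqrt k$. In all cases,
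$$s_gZ_g\ge|Z_g|-4\gamma\sqrt k-2|Z_g|\,\mathbf 1_{\mathcal F}.\tag{4}$$

Put $\eta=\mathbb E\sqrt{k_g/k}$. A uniform chosen coordinate is uniform in $\Omega$ and independent of the seed, so $\pi(B)=\mathbb E[k_g/k]\le\eta$.

Khintchine's inequality gives $\mathbb E|Z_g|\ge\eta\sqrt{k/2}$. Since $\mathbb EZ_g^2=\mathbb Ek_g\le\eta k$, Cauchy–Schwarz gives $\mathbb E[|Z_g|\mathbf 1_{\mathcal F}]\le\sqrt{\eta k\delta}$. Combining these with (3) and (4),
$$\eta/\sqrt2-2\sqrt{\eta\delta}\le8\gamma .$$
Finally, $2\sqrt{\eta\delta}\le\eta/5+5\delta$ and $1/\sqrt2-1/5\ge1/2$. Hence $\pi(B)\le\eta\le10\delta+16\gamma$. ∎

### 5.4 The Tradeoff

**Theorem 5.** *Suppose that the partition has at least $1/\varepsilon$ groups of size at least $1/\varepsilon^2$. Consider an $(\varepsilon,\delta)$-accurate path-independent synopsis with $S$ cells of $W$ bits, load $t\ge1$, and at most $q$ reads per query. If $\delta\le1/(20(t+1))$, then*
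$$S=\Omega\!\left(\frac{\varepsilon^{-2-1/(2^t-1)}}{\big(t^4q^2\log(1/\varepsilon)+t^3W^2\big)^3}\right).$$
*If only $\delta\le1/20$ is assumed, the same bound holds with $4^t$ in place of $2^t$.*

*Proof.* Take $L=t+1$ in the first case and $L=2t+1$ in the second. In both cases,
$$L-t\ge10\delta L+\tfrac12.\tag{5}$$
Let $\gamma=1/(40L)$ and $D=2^{L-1}-1$, and define $K$ as in Section 5.3. We may assume $S\le\varepsilon^{-3}$, so that $K=O(t^4q^2\log(1/\varepsilon)+t^3W^2)$. It suffices to show that $S\ge\varepsilon^{-2-1/D}/(2K^3)$. This is trivial if $\varepsilon K>1$, so assume $\varepsilon K\le1$.

Put $R=\lceil K^2S\varepsilon^2\rceil$ and $B_\ell=R^{2^{\ell-1}-1}$ for $\ell=1,\dots,L$. Then $B_{\ell+1}=RB_\ell^2$, and so
$$\mathrm{hi}(B_{\ell+1})=\frac{KS}{RB_\ell^2}\le\frac1{K\varepsilon^2B_\ell^2}=\mathrm{lo}(B_\ell).$$
Since $\mathrm{hi}(B_\ell)$ is non-increasing in $\ell$, the $L$ windows are pairwise disjoint.

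Suppose that $B_L\le1/(\varepsilon\sqrt{KW})$. Then Lemma 3 applies at all $L$ scales. Every window lies above $W$, so it contains ranks of aggregates only. For every seed, each coordinate is therefore covered at no more than $t$ scales. It follows that
$$L-t\le\sum_{\ell=1}^L\pi(B_\ell)\le10\delta L+16\gamma L=10\delta L+\tfrac25,$$
which contradicts (5).

Hence $R^D=B_L>1/(\varepsilon\sqrt{KW})\ge1/(\varepsilon K)\ge1$, where we used $W\le K$. In particular $R\ge2$, which implies $R\le2K^2S\varepsilon^2$. Thus
$$2K^2S\varepsilon^2>(\varepsilon K)^{-1/D}\ge\varepsilon^{-1/D}/K,$$
as required. ∎

Theorem 3 attains this exponent with $q=t$, and reaching $\delta=1/(20(t+1))$ costs it only a factor $O(t^3)$ in space. When $q$ and $W$ are $\varepsilon^{-o(1)}$, and $\delta$ is a sufficiently small constant for each fixed $t$, the optimal space in the model is as follows.

| Load $t$ | 1 (the GCS) | 2 | 3 | 4 |
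|---|---|---|---|---|
| Space, up to $\varepsilon^{\pm o(1)}$ | $\varepsilon^{-3}$ | $\varepsilon^{-7/3}$ | $\varepsilon^{-15/7}$ | $\varepsilon^{-31/15}$ |

**Corollary 6.** *For a partition as in Theorem 5, let a path-independent synopsis be $(\varepsilon,1/3)$-accurate. If $q$, $W$ and $S\varepsilon^2$ are all at most $\log^{O(1)}(1/\varepsilon)$, then its load is $\Omega(\log\log(1/\varepsilon))$.*

*Proof.* A median of constantly many copies has $\delta\le1/20$ and multiplies $S$, $t$ and $q$ by a constant. We may assume $1\le t\le\log\log(1/\varepsilon)$. The second part of Theorem 5 gives $\varepsilon^{-1/2^{O(t)}}\le\log^{O(1)}(1/\varepsilon)$. Taking logarithms twice proves the claim. ∎

The hard inputs have entries in $\{0,\pm1\}$. Both statements therefore also hold for estimating the number of nonzero entries in a group, with error $\varepsilon$ times the total number of nonzero entries.

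## 6 Sketching in the Wavelet Domain

The search procedure of [1] asks for the energies of ranges of Haar coefficients, with one sketch for each range length. A point update to a one-dimensional signal changes $O(\log N)$ coefficients. The analysis of Theorem 3 holds for real entries. With real-valued counters, as in [1], it therefore answers these queries for one range length in $O(t)$ time, using $O(\varepsilon^{-2-1/(2^t-1)})$ counters and $O(t\log N)$ time per update.

The lower bound transfers as well, even if the synopsis never translates updates into the wavelet domain.

**Corollary 7.** *Let $N$ and $\ell$ be powers of two with $\ell\ge1/\varepsilon^2$ and $N/\ell\ge1/\varepsilon$. Suppose that a path-independent synopsis of a signal $a\in\mathbb Z^{2N}$ estimates the energy of any dyadic range of $\ell$ normalized Haar coefficients to within $(\varepsilon/2)\|a\|_2^2$, with failure probability $\delta$. Then it obeys the bounds of Theorem 5, under the same conditions on $\delta$.*

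*Proof.* Given $w\in\mathbb Z^N$, set $a[2i]=w[i]$ and $a[2i+1]=0$. Then $\|a\|_2=\|w\|_2$, and the $i$th coefficient at the finest resolution is $w[i]/\sqrt2$. A dyadic range of these coefficients has half the energy of the corresponding range of $w$. Doubling the estimates gives an $(\varepsilon,\delta)$-accurate path-independent synopsis of $w$, with no increase in $S$, $W$, $t$ or $q$. ∎

This corollary concerns accurate range energies. It gives no lower bound for merely locating the largest coefficients, which can be done with coarser estimates.

## 7 Conclusions

For path-independent synopses with fast queries and sufficiently small constant failure probability, the GCS is the first point on a tight tradeoff. Each additional aggregate per coordinate roughly halves the excess of the space exponent over two. About $\log\log(1/\varepsilon)$ aggregates remove that excess altogether.

Two questions remain open. We have not determined the exact dependence on $q$ when it is a power of $1/\varepsilon$. We also do not know whether a history-dependent algorithm can achieve $O(1/\varepsilon^2)$ words with constant update and query time.
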